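\documentclass[fleqn,12pt]{article}
\usepackage{times,amsmath,amssymb}

\newcommand{\Bool}{\mathbb{B}}
\newcommand{\hint}[1]{\qquad\{~\mbox{#1}~\}}
\newcommand{\Case}[1]{\par\medskip\noindent\textsc{Case $#1$:~~}}
\newtheorem{theorem}{Theorem}
\title{On pruning a set of monotonic boolean equations:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Kuncak and Leino showed that the least fixpoint of finitely many
  monotonic boolean equations is obtained by unfolding the equations and
  writing $0$ wherever a function would occur inside itself.  This paper
  gives a short proof of their theorem: either the all-zero tuple is a
  solution, or some right-hand side is the constant $1$ and its equation
  can be eliminated.
\end{abstract}

\section{Introduction}

Program analyses often describe their result as the least solution of a
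system of recursive boolean equations.  To pass such a description to a
SAT solver, one wants an expression for the solution that is free of
recursion.  Kuncak and Leino~\cite{KL} study two such expressions for a
system of $n$ monotonic equations in $n$ unknowns.

The \emph{Expanded Closed Form} applies the whole system $n$ times to the
all-zero tuple.  For the equations $a=f(a,b)$ and $b=g(a,b)$, it is
\[
  \bigl(~ f(f(0,0),\,g(0,0)),~~ g(f(0,0),\,g(0,0)) ~\bigr)
\]
The \emph{Pruned Closed Form} unfolds each unknown by its equation, except
that an unknown met again within its own unfolding becomes $0$.  For the
same equations, it is
\[
  \bigl(~ f(0,\,g(0,0)),~~ g(f(0,0),\,0) ~\bigr)
\]
The main theorem of~\cite{KL} is that the two forms have the same value.
Its proof there establishes two inequalities by way of four lemmas, a
corollary, and an auxiliary family of functions.  A shorter route goes
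through the Reduction Lemma of local model checking, which identifies each
subexpression of the pruned form with a component of the least fixpoint of
a modified system.

Our proof needs no such description of the subexpressions.  Evaluate the
right-hand sides at the all-zero tuple.  If they all give $0$, then the
least fixpoint and the pruned form are both zero.  If one of them gives
$1$, then, being monotonic, it gives $1$ everywhere.  Substituting this
constant removes one equation, from the system and from the pruned form
alike, and induction finishes the proof.

Section~\ref{sec:unit} shows this step on an example.
Sections~\ref{sec:theorem} and~\ref{sec:proof} state and prove the theorem
for every $n$, using no outside result.  Section~\ref{sec:related} compares
the proof with the earlier ones.

\section{Using unit propagation}\label{sec:unit}

Take three monotonic equations $a=f(a,b,c)$, $b=g(a,b,c)$, and
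$c=h(a,b,c)$, and suppose that $h(0,0,0)=1$.  Then $h$ is the constant $1$,
so every solution has $c=1$.  The other unknowns are governed by
\[
  f'(a,b) = f(a,b,1) \qquad\qquad g'(a,b) = g(a,b,1)
\]
The first component of the Pruned Closed Form simplifies accordingly:
\[\begin{array}{cl}
    & f(0,~ g(0,0,h(0,0,0)),~ h(0,g(0,0,0),0)) \\
  = & \hint{$h$ is the constant $1$} \\
    & f(0,~ g(0,0,1),~ 1) \\
  = & \hint{definitions of $f'$ and $g'$} \\
    & f'(0,~ g'(0,0))
\end{array}\]
In the same way, the second component becomes $g'(f'(0,0),0)$ and the third
becomes $1$.  What remains is the Pruned Closed Form of $f'$ and $g'$,
followed by a $1$.  Pruning did put the wrong value $0$ for $c$ in some
places, but only inside applications of $h$, and $h$ ignores its arguments.

\section{The theorem}\label{sec:theorem}

Let $\Bool=\{0,1\}$ with $0\leq 1$, and order $\Bool^n$ component by
component, with least element $\vec 0$.  A \emph{system} of size $n$ is a
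tuple $\vec f=(f_1,\ldots,f_n)$ of monotonic functions
$f_i\colon\Bool^n\to\Bool$, regarded as a function from $\Bool^n$ to
$\Bool^n$.  We allow $n=0$, in which case $\Bool^n$ contains just the empty
tuple.

As is well known, the Expanded Closed Form $\vec f^{\,n}(\vec 0)$ is the
least fixpoint of $\vec f$.  Indeed, the iterates $\vec f^{\,k}(\vec 0)$
ascend by monotonicity.  They can ascend strictly at most $n$ times, and
they stay constant once they repeat, so $\vec f^{\,n}(\vec 0)$ is a
fixpoint.  Any fixpoint $\vec x$ satisfies
$\vec f^{\,n}(\vec 0)\leq\vec f^{\,n}(\vec x)=\vec x$.

For the Pruned Closed Form, let $S\subseteq\{1,\ldots,n\}$ stand for the
indices of the enclosing applications, and define tuples
$\vec p_S=(p_{S,1},\ldots,p_{S,n})$ by
\begin{equation}\label{eq:prune}
  p_{S,i} ~=~
  \begin{cases}
    f_i(\vec p_{S\cup\{i\}}) & \text{if $i\notin S$} \\
    0                        & \text{if $i\in S$}
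  \end{cases}
\end{equation}
Each recursive reference is to a larger set, so exactly one family of
tuples satisfies~(\ref{eq:prune}).  The value of the Pruned Closed Form is
$\vec p_\emptyset$.  In the notation of~\cite{KL}, $p_{S,i}$ is the value
of the function $g_{S,i}$ at $\vec 0$, so the following is their Theorem~1.

\begin{theorem}[Kuncak and Leino]\label{thm:main}
For every system $\vec f$ of $n$ monotonic boolean functions,
$\vec p_\emptyset$ is the least fixpoint of $\vec f$.  Equivalently,
\[
  \vec p_\emptyset ~=~ \vec f^{\,n}(\vec 0)
\]
\end{theorem}

\section{Proof}\label{sec:proof}

We show by induction on $n$ that $\vec p_\emptyset$ is the least fixpoint.
The base $n=0$ falls under the first case.

\Case{\vec f(\vec 0)=\vec 0}
The least fixpoint is $\vec 0$.  The all-zero family
satisfies~(\ref{eq:prune}), so $\vec p_\emptyset=\vec 0$ too.

\Case{\vec f(\vec 0)\neq\vec 0}
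Renumber so that $f_n(\vec 0)=1$.  By monotonicity, $f_n$ is the constant
$1$.  Define a system $\vec f'$ of size $n-1$ by
$f'_i(\vec y)=f_i(\vec y,1)$ for $i<n$.  The fixpoints of $\vec f$ are then
exactly the tuples $(\vec y,1)$ with $\vec y$ a fixpoint of $\vec f'$.

For every $S\subseteq\{1,\ldots,n-1\}$, we have
$p_{S,n}=f_n(\vec p_{S\cup\{n\}})=1$, so we can write
$\vec p_S=(\vec q_S,1)$.  For these $S$ and for $i<n$,
equation~(\ref{eq:prune}) now reads
\[
  q_{S,i} ~=~
  \begin{cases}
    f_i(\vec q_{S\cup\{i\}},1) ~=~ f'_i(\vec q_{S\cup\{i\}})
      & \text{if $i\notin S$} \\
    0 & \text{if $i\in S$}
  \end{cases}
\]
which is~(\ref{eq:prune}) for the system $\vec f'$.  By the induction
hypothesis, $\vec q_\emptyset$ is the least fixpoint of $\vec f'$.  Hence
$\vec p_\emptyset=(\vec q_\emptyset,1)$ is the least fixpoint of $\vec f$.
\hfill$\Box$

\section{Related Work and Acknowledgments}\label{sec:related}

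The theorem and the names of the two closed forms are due to Kuncak and
Leino~\cite{KL}, and Leino~\cite{Leino} applied the theorem to the checking
of boolean programs.  Besides their general proof, Kuncak and Leino derive
the cases $n=2$ and $n=3$ from the Beki\'c--Leszczy{\l}owski Theorem,
following a proposal of Hoare.  Xu, Abou El Wafa, and Brieger~\cite{XAB}
recently proved an $n$-ary Beki\'c theorem for complete lattices, which
expresses each component of the least fixpoint by nested one-variable
fixpoints.  Over $\Bool$, where the least fixpoint of a monotonic $\varphi$
is $\varphi(0)$, their expression becomes the Pruned Closed Form.

The shortest proof we can extract from earlier work uses Winskel's
Reduction Lemma~\cite{Winskel}, which builds on work of Kozen~\cite{Kozen}.
For its least-fixpoint form, see~\cite{ASW} or~\cite[Lemma~2.1]{SG}.  Let
$\vec m_S$ be the least fixpoint of the system in which every $f_j$ with
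$j\in S$ is replaced by $0$.  The lemma gives
\[
  m_{S,i} ~=~ f_i(\vec m_{S\cup\{i\}}) \qquad\text{for $i\notin S$}
\]
so $\vec m$ satisfies~(\ref{eq:prune}), and the theorem follows.  On this
route the work lies in the lemma.  One first obtains the least fixpoints of
the modified systems and shows that least fixpoints depend monotonically on
the system.  This yields $\vec m_{S\cup\{i\}}\leq\vec m_S$, and with it one
inequality.  For the other, one shows that if the right-hand side is $0$,
then $\vec m_{S\cup\{i\}}$ also solves the system for $S$ and therefore
lies above $\vec m_S$.

None of these steps occurs in Section~\ref{sec:proof}.  The induction there
is on the statement of the theorem itself, it does not assume in advance
that any least fixpoint exists, and it does not split an equality into two
inequalities.  Apart from passing monotonicity on to $\vec f'$, it uses
that hypothesis once, to see that $f_n$ is constant.  The saving comes from
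the choice of what to eliminate.  The Reduction Lemma sets the unknown at
the root to $0$, which may change the solution and calls for an argument
that no harm is done.  We set to $1$ an unknown that is already forced to
be $1$, which changes no solution.  The price is generality: the Reduction
Lemma holds for infinite powersets and the theorem of~\cite{XAB} for all
complete lattices, whereas our argument is for finitely many booleans.

Pruning also appears in Datalog, as the restriction to non-recursive
derivation trees~\cite{BBPT}.  This suggests another route: translate the
functions into Horn rules, match the least fixpoint with the derivable
facts and the pruned form with the non-recursively derivable ones, and cut
the repetitions out of a derivation.  Our proof needs neither the
translation nor the trees.

Finally, the case distinction that we use is borrowed.  It is the step of
unit propagation by which the least model of a set of Horn clauses is
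computed, as in the work of Dowling and Gallier~\cite{DG}.  The
contribution of this paper is the observation that the Pruned Closed Form
commutes with that step, and that this is enough to prove the theorem.  We
know of no earlier proof along these lines.

\end{document}
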